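# Stationary and Person-by-Person Optimal Policies of Convex Teams under Static Reduction: A Supporting-Hyperplane Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a partially nested team with invertible measurements and a convex, continuously differentiable cost. A theorem of Sanjari, Başar and Yüksel states that the policy-dependent static reduction preserves stationarity and person-by-person optimality of policies that respond affinely to earlier actions. We derive both conclusions from one inequality, for any number of decision makers and without the affine condition. The policies must be *regular*: the cost is finite, the actions are interior, the gradients defining stationarity exist, and the first-order terms of the cost are conditionally integrable. The original statement omits such conditions, and we show by examples that it is false without them. For affine responses, we reduce the existence of the gradients to finiteness of the conditional costs.

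## 1. Introduction

In a team, several decision makers (DMs) with different information minimize one expected cost. The team is *dynamic* if some action affects a later measurement, and *static* otherwise. For convex static teams, Radner [7] and Krainak, Speyer and Marcus [5] related stationarity, person-by-person (pbp) optimality and global optimality under finiteness conditions; see also [13]. Static reductions carry this theory to dynamic teams. Ho and Chu [2, 3] invert the measurements of a partially nested team, which gives a *policy-dependent* reduction. Witsenhausen [12] changes the measure, which gives a *policy-independent* one.

Sanjari, Başar and Yüksel [9] asked which optimality concepts survive these reductions. The policy-dependent case is the delicate one, because later DMs react to a deviation in the dynamic team but not in the static team. Their main positive result for this case, [9, Theorem 4.2], asserts that stationarity and pbp optimality are preserved when the cost is smooth and convex and the reactions are affine (their Condition (C)). The proof is written for stationarity and two DMs. It expands the second DM's reaction, exchanges a limit with a conditional expectation, splits the result by the chain rule, and argues each direction by contradiction. All comparisons here refer to that preprint. We have not checked the wording of the journal article [10], and we know of no other proof.

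**Contributions.**

(i) We show that, for regular policies, stationarity and pbp optimality in either team are equivalent to a condition on the realized actions alone (Theorem 3.3). One argument covers both teams, both directions, both concepts and any number of DMs. It uses no chain rule, no exchange of limit and expectation, and no Condition (C).

(ii) We show that [9, Theorem 4.2] is false if read with no regularity conditions (Proposition 3.1). With three DMs it can fail even when all the gradients exist. Corollary 3.4 is that theorem with the missing conditions made explicit.

(iii) As a complement, we remove the extra hypothesis from the corresponding result for policy-independent reductions, [9, Theorem 3.1] (Proposition 4.1).

The ingredients are classical. Conditioning the tangent inequality of a convex cost is the sufficiency argument of [5, 7]. Identifying a gradient from a function that touches on one side is familiar from envelope theorems [1]. The tower property along nested information is already used in [9]. The simplification comes from combining these so that the dynamic and static costs of a deviation have a common supporting hyperplane.

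Section 2 describes the model. Sections 3 and 4 treat the two reductions, and Section 5 concludes. The main proofs are in the Appendix.

## 2. Partially Nested Teams and Their Static Reduction

### 2.1. The dynamic and static problems

Let $\zeta$ collect the primitive random variables, among them $\omega_0$. All spaces are standard Borel and all maps are Borel. For $i=1,\dots,N$, DM$^i$ chooses $u^i$ in a convex set $\mathbb U^i\subseteq\mathbb R^{n_i}$ with nonempty interior. A policy $\gamma$ has cost $J(\gamma)=E[c(\omega_0,u)]$, where $u=(u^1,\dots,u^N)$ and $c\ge0$.

Let ${\downarrow}i\subseteq\{1,\dots,i-1\}$ be the set of DMs that affect the measurement of DM$^i$, directly or indirectly. Thus $j\in{\downarrow}i$ implies ${\downarrow}j\subseteq{\downarrow}i$. Call $k$ a *successor* of $i$ if $i\in{\downarrow}k$.

**Problem $(\mathcal P^D)$.** Minimize $J$ over policies $u^i=\gamma^D_i(y^D_i)$, where
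$$y_i^D=\big(y^D_{\downarrow i},\ g_i(h_i(\zeta),u^{\downarrow i})\big).$$

**Problem $(\mathcal P^S)$.** Minimize $J$ over policies $u^i=\gamma^S_i(y^S_i)$, where
$$y_i^S=\big(y^S_{\downarrow i},\ h_i(\zeta)\big).$$

Note that $(\mathcal P^S)$ is the instance $g_i(x,u^{\downarrow i})=x$ of $(\mathcal P^D)$.

**Assumption 2.1.** Each $g_i(\cdot,u^{\downarrow i})$ is injective, for every value of $u^{\downarrow i}$.

Put $\mathcal F_i=\sigma(y_i^S)$. Then $\mathcal F_i\subseteq\mathcal F_k$ whenever $k$ is a successor of $i$. The following observation is due to Ho and Chu [2, 3].

**Lemma 2.1.** *Under Assumption 2.1, $\sigma(y_i^D)=\mathcal F_i$ for every policy and every $i$.*

*Proof.* By induction, $y^D_{\downarrow i}$ and $y^S_{\downarrow i}$ generate the same $\sigma$-field $\mathcal G$, and $u^{\downarrow i}$ is $\mathcal G$-measurable. The map $(x,v)\mapsto(g_i(x,v),v)$ is injective, and an injective Borel map between standard Borel spaces is a Borel isomorphism onto its image [4, Corollary 15.2]. So adjoining $h_i(\zeta)$ or $g_i(h_i(\zeta),u^{\downarrow i})$ to $\mathcal G$ gives the same $\sigma$-field. ∎

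Hence each $\gamma^D$ has a *policy-dependent static reduction*, that is, a policy $\gamma^S$ with
$$u^i=\gamma_i^D(y_i^D)=\gamma_i^S(y_i^S)\quad\text{a.s. for all } i. \tag{2.1}$$

### 2.2. Optimality concepts

Fix a policy in either team, and let $u$ be its action profile, viewed as a function of $\zeta$. Let $u_{i,a}$ be the profile obtained when DM$^i$ plays $a\in\mathbb U^i$ and all other DMs keep their policies.

By Lemma 2.1, the actions that DM$^i$ can produce by changing its policy are exactly the $\mathcal F_i$-measurable variables $\alpha$ with values in $\mathbb U^i$. For such $\alpha$ and $k\ne i$,
$$u^k_{i,\alpha}-u^k\ \text{ is $\mathcal F_k$-measurable, and it is zero unless $k$ is a successor of $i$.} \tag{2.2}$$
The first claim is Lemma 2.1 applied to both policies. The second follows from the transitivity of $\downarrow$.

Let $E_i$ denote integration against a regular conditional law of $\zeta$ given $y_i^S$. The *conditional cost* of DM$^i$ is
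$$C_i(a)=E_i\big[c(\omega_0,u_{i,a})\big]\in[0,\infty].$$
An $\mathcal F_i$-measurable $\alpha$ is almost surely constant under this law, so it may be substituted for $a$. In particular, the deviation $\alpha$ costs $E[C_i(\alpha)]$.

**Definition 2.2.** The policy is *pbp optimal* if $E[C_i(\alpha)]\ge E[C_i(u^i)]$ for all $i$ and all such $\alpha$. It is *stationary* if $\nabla C_i(u^i)=0$ a.s. for all $i$.

These are the concepts of [9]. The functions $C_i$ generally differ between the two teams, even when (2.1) holds.

## 3. Optimal Policies under the Policy-Dependent Static Reduction

**Assumption 3.1.** For every $\omega_0$, the function $c(\omega_0,\cdot)$ is jointly convex and continuously differentiable.

**Condition (C).** For almost every $\zeta$ and every $i$, the action $\gamma_i^D(y_i^D)$ is an affine function of the actions $u^{\downarrow i}$ that enter $y_i^D$.

The assertion of [9, Theorem 4.2] is the following: under Assumptions 2.1 and 3.1, a policy $\gamma^D$ satisfying Condition (C) is stationary (pbp optimal) if and only if its reduction $\gamma^S$ is.

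### 3.1. Why regularity conditions are needed

The examples below satisfy both assumptions and Condition (C).

**Example 1.** Let $N=2$. DM$^1$ observes nothing, and DM$^2$ observes $u^1$. Under $\gamma^D$, DM$^1$ plays $0$ and DM$^2$ copies $u^1$. Under $\gamma^S$, both play $0$. Let $W>0$ be a random variable with $E[W]=\infty$.

- *Boundary actions.* Take $\mathbb U^i=[0,\infty)$ and $c=(u^1-1)^2+3u^2$. In the dynamic team, $C_1(a)=1+a+a^2$ and $C_2(a)=1+3a$, so $\gamma^D$ is pbp optimal. In the static team, DM$^1$ gains by playing $1$.
- *Infinite conditional costs.* Take $\mathbb U^i=\mathbb R$ and $c=W(u^2-u^1)^2+(u^1-1)^2$. Then $J=1$ and every nonzero unilateral deviation in the static team costs $\infty$, so $\gamma^S$ is pbp optimal. In the dynamic team, DM$^1$ reaches cost $0$ by playing $1$.
- *Infinite expected cost.* Let both DMs also observe $W$, and take $\mathbb U^i=\mathbb R$ and $c=W[(u^1-1)^2+(u^2-1)^2]$. Every unilateral deviation in the static team costs $\infty$, so $\gamma^S$ is pbp optimal. In the dynamic team, DM$^1$ again reaches cost $0$.

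The next example has none of these defects. It adapts the two-envelope paradox; for related bets on countable state spaces, see [6].

**Example 2.** Let $N=3$, $\mathbb U^i=\mathbb R$, and $P(\zeta=m)=2^{-m}$ for $m\ge1$. Put $\xi=2^\zeta-1$ for even $\zeta$ and $\xi=2-2^\zeta$ for odd $\zeta$. Then $\xi=0$ on $\{\zeta=1\}$, and the identity $2^{-m}(2^m-1)+2^{-m-1}(2-2^{m+1})=0$ gives
$$E\big[\xi\,\big|\,\lfloor\zeta/2\rfloor\big]=0,\qquad E\big[1-\xi\,\big|\,\lceil\zeta/2\rceil\big]=0.$$
Each of these conditional expectations is an average over at most two points.

DM$^1$ observes nothing, DM$^2$ observes $(\lfloor\zeta/2\rfloor,u^1)$, and DM$^3$ observes $(\lceil\zeta/2\rceil,u^1)$. Under $\gamma^D$, DM$^1$ plays $0$ and the others copy $u^1$. Under $\gamma^S$, all play $0$. For $\theta\in\{0,1\}$, take
$$c=\big(1+\theta u^1-\xi u^2-(1-\xi)u^3\big)^2 .$$
In both teams $J=1$, $C_2(a)=1+a^2E_2[\xi^2]$ and $C_3(a)=1+a^2E_3[(1-\xi)^2]$. However,
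$$C_1(a)=(1+\theta a)^2\ \text{ in }(\mathcal P^S),\qquad C_1(a)=(1+(\theta-1)a)^2\ \text{ in }(\mathcal P^D).$$
For $\theta=0$, the policy $\gamma^S$ is stationary and pbp optimal, and $\gamma^D$ is neither. For $\theta=1$ the roles are reversed.

**Proposition 3.1.** *Assumptions 2.1 and 3.1 and Condition (C) imply neither direction of the equivalence, for stationarity or for pbp optimality. This remains so for $N=3$ even if $J<\infty$, $\mathbb U^i=\mathbb R$, and all conditional costs are polynomials.*

*Proof.* This is Example 2. ∎

### 3.2. The equivalence theorem

Write $p=(p^1,\dots,p^N)=\nabla_uc(\omega_0,u)$ for the gradient of the cost at the realized actions.

**Definition 3.2.** A policy in either team is *regular* if $J<\infty$ and, for every $i$, almost surely:

- **(R1)** $u^i$ is interior to $\mathbb U^i$, and $C_i$ is differentiable at $u^i$;
- **(R2)** $E_i\big|p^k\cdot(u^k_{i,a}-u^k)\big|<\infty$ for all $k$ and all $a\in\mathbb U^i$.

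Condition (R1) says that the gradient in Definition 2.2 exists. Condition (R2), which fails in Example 2, is a conditional analogue of the integrability hypothesis of [5]. The proof in [9] uses both implicitly, when it differentiates the conditional costs and when it splits a conditional expectation into one term per DM.

Taking $k=i$ in (R2) gives $E_i|p^i|<\infty$, so we may define
$$r^i=E_i[p^i].$$

**Theorem 3.3.** *Let Assumptions 2.1 and 3.1 hold. For a regular policy of $(\mathcal P^D)$ or of $(\mathcal P^S)$, the following are equivalent:*

*(a) the policy is pbp optimal;*

*(b) the policy is stationary;*

*(c) $r^i=0$ a.s. for every $i$.*

*Consequently, if regular policies $\gamma^D$ and $\gamma^S$ satisfy (2.1), then $\gamma^D$ is stationary (pbp optimal) for $(\mathcal P^D)$ if and only if $\gamma^S$ is stationary (pbp optimal) for $(\mathcal P^S)$.*

*Proof.* See Appendix A.1. ∎

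The theorem allows nonlinear reactions. For instance, both policies are regular if $\zeta$ takes finitely many values, the sets $\mathbb U^i$ are open, and the maps in Condition (C) are merely differentiable. When Condition (C) does hold, differentiability of $C_i$ need not be assumed, and the stationarity statement extends to boundary actions.

**Corollary 3.4.** *Let Assumptions 2.1 and 3.1 hold, let $\gamma^D$ satisfy Condition (C) and (R2), and let $\gamma^S$ be its reduction. Suppose that in both teams each $C_i$ is a.s. finite on a neighborhood of $u^i$ in $\mathbb U^i$.*

*(i) $\gamma^D$ is stationary if and only if $\gamma^S$ is. At a boundary action, stationarity means that the one-sided derivative vanishes in every feasible direction.*

*(ii) If $J<\infty$ and the actions are a.s. interior, then $\gamma^D$ is pbp optimal if and only if $\gamma^S$ is.*

*(iii) If $N=2$ and the actions are a.s. interior, then (R2) follows from the other hypotheses.*

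*Proof.* See Appendix A.2. ∎

Part (ii) adds four conditions to the statement in [9]: interior actions, finite conditional costs, finite $J$, and (R2). The three cases of Example 1, together with Example 2, show that none of them can be deleted.

## 4. Optimal Policies under the Policy-Independent Static Reduction

This section is independent of Section 3 and assumes neither nestedness nor convexity. Let $u^k=\gamma^k(y^k)$. Suppose that, for every value of $\omega_0$ and of the earlier measurements and actions, $y^k$ has a conditional probability density $f^k$ with respect to a fixed probability measure $Q^k$.

Let $\mathbb Q$ be the product of the law of $\omega_0$ with $Q^1,\dots,Q^N$, and put $\Lambda=\prod_kf^k$. Witsenhausen's reduction [12] is the static team with cost $c\Lambda$ under $\mathbb Q$. Write $\Lambda_a$ for $\Lambda$ when DM$^i$ plays $a$ and the others keep their policies. In [9, Theorem 3.1], stationarity is shown to be preserved provided that $\nabla_aE_{\mathbb Q}[\Lambda_a\mid y^i]=0$ at $a=u^i$. This condition always holds.

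**Proposition 4.1.** *In this setting, a team and its policy-independent reduction have the same globally optimal, pbp optimal and stationary policies. As in [9], stationarity is required $P$-a.s. in both problems.*

*Proof.* Every policy has the same cost in the two problems, which settles global and pbp optimality.

Integrate $\Lambda_a$ over $y^N,\dots,y^{i+1}$ in that order. Each density integrates to one, leaving $\prod_{k\le i}f^k$, which does not involve $a$. (This is the usual martingale property of likelihood ratios; compare [11, Theorem II.1].) Hence $\rho_i=E_{\mathbb Q}[\Lambda_a\mid y^i]$ does not depend on $a$. It is the density of $y^i$ with respect to $Q^i$, so $0<\rho_i<\infty$ holds $P$-a.s. By Bayes' formula, the conditional cost of $a$ in the reduced team is $\rho_i$ times that in the original team. One therefore has zero gradient exactly when the other does. ∎

## 5. Conclusion

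In a partially nested team with invertible measurements and a smooth convex cost, a regular policy is stationary, or pbp optimal, exactly when $E_i[\nabla_{u^i}c]=0$ for all $i$. This condition depends only on the realized actions, which the policy-dependent reduction preserves. Affine reactions are unnecessary for regular policies, but regularity cannot simply be omitted.

## Appendix

### A.1. Proof of Theorem 3.3

We use one fact from calculus.

**(T)** If $f$ is differentiable at $x$ and $f(a)\ge f(x)+s\cdot(a-x)$ for all rational points $a$ near $x$, then $\nabla f(x)=s$.

Indeed, let $a\to x$ through rational points, with $(a-x)/|a-x|$ tending to a given unit vector $e$. This yields $(\nabla f(x)-s)\cdot e\ge0$ for every $e$.

**The supporting hyperplane.** Fix $i$, and suppose that $r^k=0$ a.s. for every successor $k$ of $i$. Let $\alpha$ be any deviation of DM$^i$, and put $Z_k=p^k\cdot(u^k_{i,\alpha}-u^k)$.

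For a successor $k$, (2.2) gives $E_kZ_k=r^k\cdot(u^k_{i,\alpha}-u^k)=0$, that is, $E_kZ_k^+=E_kZ_k^-$. Since $\mathcal F_i\subseteq\mathcal F_k$, the tower property for nonnegative variables gives $E_iZ_k^+=E_iZ_k^-$. Both sides are finite by (R2), so $E_iZ_k=0$. For every other $k\ne i$, we have $Z_k=0$ by (2.2). Therefore
$$E_i\big[p\cdot(u_{i,\alpha}-u)\big]=r^i\cdot(\alpha-u^i)\quad\text{a.s.} \tag{A.1}$$
By convexity, $c(\omega_0,u_{i,\alpha})\ge c(\omega_0,u)+p\cdot(u_{i,\alpha}-u)$. Applying $E_i$ gives
$$C_i(\alpha)\ \ge\ C_i(u^i)+r^i\cdot(\alpha-u^i)\quad\text{a.s.} \tag{A.2}$$

**(c) ⇒ (a).** Inequality (A.2) holds for every $i$, with $r^i=0$. Take expectations.

**(a) ⇒ (b).** For rational $a\in\mathbb U^i$, the event $\{C_i(a)<C_i(u^i)\}\in\mathcal F_i$ is null. Otherwise, switching to $a$ on this event would lower the finite cost $J$. Now (T) with $s=0$ gives $\nabla C_i(u^i)=0$ a.s.

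**(b) ⇒ (c).** Use downward induction on $i$. If $r^k=0$ a.s. for all $k>i$, then almost surely (A.2) holds for all rational constants $\alpha\in\mathbb U^i$. By (T), $r^i=\nabla C_i(u^i)=0$ a.s.

Finally, policies related by (2.1) have the same $u$ almost surely, and hence the same $p$ and the same $r^i$. So (c) holds for one if and only if it holds for the other. ∎

### A.2. Proof of Corollary 3.4

A static policy satisfies Condition (C) trivially. So in either team $a\mapsto u_{i,a}$ is affine for almost every $\zeta$, being a composition of affine maps. In particular, $C_i$ is a.s. convex.

Fix a value of $y_i^S$ outside a null set. For $a\in\mathbb U^i$, put
$$w=u_{i,a}-u,\qquad q(t)=\frac{c(\omega_0,u+tw)-c(\omega_0,u)}{t}.$$
Then $q$ is nondecreasing, $q(t)\to p\cdot w$ as $t\to0$, and $E_i[q(t)]$ is the difference quotient of $C_i$ at $u^i$ in the direction $a-u^i$.

**Parts (ii) and (iii).** If $u^i$ is interior, then $q(-\varepsilon)$ and $q(\varepsilon)$ are $E_i$-integrable for small $\varepsilon$, and they bound $q(t)$ for $0<|t|\le\varepsilon$. By dominated convergence, $p\cdot w$ is $E_i$-integrable and
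$$\frac{d}{dt}\,C_i\big(u^i+t(a-u^i)\big)\Big|_{t=0}=E_i[p\cdot w]. \tag{A.3}$$
A convex function with finite two-sided partial derivatives at a point is differentiable there [8, Theorem 25.2]. So (R1) holds in both teams.

In the static team, $p\cdot w=p^i\cdot(a-u^i)$. This term is therefore integrable, which is (R2) for $\gamma^S$. If $J<\infty$, both policies are regular, and Theorem 3.3 gives (ii).

If $N=2$, then in the dynamic team $p\cdot w$ is the sum of $p^i\cdot(a-u^i)$ and one other term. The sum and the first term were just shown to be integrable without using (R2). So the other term is integrable too, which proves (iii).

**Part (i).** Condition (R2) for $\gamma^D$ includes the term $k=i$, which is all that (R2) asks of $\gamma^S$. So $p\cdot w$ is $E_i$-integrable in both teams. Since $p\cdot w\le q(t)\le q(\varepsilon)$ for $0<t\le\varepsilon$, formula (A.3) holds as a right derivative, also at boundary actions.

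Suppose that $r^k=0$ a.s. for all $k>i$. The proof of (A.1) used no part of regularity except (R2). Hence, almost surely, the right side of (A.3) equals $r^i\cdot(a-u^i)$ for all rational $a$, and then for all $a\in\mathbb U^i$ because both expressions are affine in $a$. Since $\mathbb U^i$ has nonempty interior, these derivatives all vanish if and only if $r^i=0$. By downward induction, stationarity in either team is equivalent to $r^1=\dots=r^N=0$ a.s. ∎

## References

[1] L. M. Benveniste and J. A. Scheinkman, On the differentiability of the value function in dynamic models of economics, *Econometrica* 47 (1979), 727–732.

[2] Y.-C. Ho and K.-C. Chu, Team decision theory and information structures in optimal control problems, Part I, *IEEE Trans. Automat. Control* 17 (1972), 15–22.

[3] Y.-C. Ho and K.-C. Chu, On the equivalence of information structures in static and dynamic teams, *IEEE Trans. Automat. Control* 18 (1973), 187–188.

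[4] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[5] J. C. Krainak, J. L. Speyer and S. I. Marcus, Static team problems, Part I: Sufficient conditions and the exponential cost criterion, *IEEE Trans. Automat. Control* 27 (1982), 839–848.

[6] E. Lehrer and D. Samet, Belief consistency and trade consistency, *Games Econom. Behav.* 83 (2014), 165–177.

[7] R. Radner, Team decision problems, *Ann. Math. Statist.* 33 (1962), 857–881.

[8] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[9] S. Sanjari, T. Başar and S. Yüksel, Isomorphism properties of optimality and equilibrium solutions under equivalent information structure transformations I: Stochastic dynamic teams, arXiv preprint, April 2021.

[10] S. Sanjari, T. Başar and S. Yüksel, Isomorphism properties of optimality and equilibrium solutions under equivalent information structure transformations: Stochastic dynamic games and teams, *SIAM J. Control Optim.* (2023), doi:10.1137/22M1521936.

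[11] B. Telsang, S. Djouadi and C. D. Charalambous, General decentralized stochastic optimal control via change of measure: Applications to the Witsenhausen counterexample, arXiv:2509.11013, 2025.

[12] H. S. Witsenhausen, Equivalent stochastic control problems, *Math. Control Signals Systems* 1 (1988), 3–11.

[13] S. Yüksel and N. Saldi, Convex analysis in decentralized stochastic control, strategic measures, and optimal solutions, *SIAM J. Control Optim.* 55 (2017), 1–28.
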